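\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Hyperlink Ranking via Negative Sampling:\\ Sharp Worst-Case Bounds for the Population Target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{hyperlink} joins $U$ nodes. \emph{Negative sampling} learns to predict hyperlinks by fixing $v$ of the nodes ($1\le v<U$) and contrasting observed completions with uniformly drawn ones. Okuno and Shimodaira justify this procedure for Bregman hyperlink regression when the positive samples are rescaled by the degree of the fixed nodes, but their experiments omit the rescaling. We determine how much ranking accuracy the omission can cost. We consider symmetric binary weights and the population target of an unrestricted symmetric similarity function, and we measure error as one minus the AUC against random tuples.

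Suppose that the optimal error is at most $\eps$, that degrees vary by at most a factor $\Lambda$, and that the fixed nodes are chosen uniformly. Then the worst-case error is
\[
\min\{\sqrt{\Lambda}\,\eps,\ \eps^{(U-v)/(2U-v)}\}
\]
up to constants depending on $U$. For fixed $\Lambda$ and small $\eps$ it is exactly $\sqrt\Lambda\,\eps$. We prove two further results for unrestricted degrees. If the fixed nodes are chosen in proportion to a power $\alpha\in[0,1]$ of their degree, the exponent is unchanged up to $\alpha=\min\{v,U-v\}/U$ and then falls to zero at $\alpha=1$. Over block models, the minimax error of all learners that see only finitely many sampled completions is $(\frac12+o(1))(2\eps)^{1-v/U}$ as $\eps\to0$.
\end{abstract}

\section{Introduction}

Relational datasets often record which groups of nodes interact, for instance which researchers have written a paper together. Such a group is called a \emph{hyperlink}. A common task is to rank candidate groups by their chance of being a hyperlink, using \emph{data vectors} attached to the nodes. The ranking is usually assessed by the area under the ROC curve (AUC).

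Since $n$ nodes have about $n^U$ tuples of size $U$, training relies on subsampling. Negative sampling \cite{mikolov} fixes one node and compares its observed partners with randomly drawn ones. Okuno and Shimodaira \cite{os} extended it to hyperlinks as part of Bregman hyperlink regression (BHLR). Their sampler fixes $v$ entries of a tuple and draws both observed and uniformly random completions. The two parts of the stochastic gradient are multiplied by coefficients $s_+$ and $s_-$, where $s_+$ is proportional to the \emph{degree} of the fixed entries, that is, to the number of hyperlinks containing them. With these coefficients, the iteration approaches stationarity for the BHLR loss \cite[Theorem~2]{os}, whose minimizer is statistically consistent \cite[Theorem~1]{os}.

The link and hyperlink experiments in \cite{os} use $s_+=s_-=1$ instead. The authors observe that this only rescales the learned similarity when all degrees are equal, and that rescaling does not affect a ranking. Real degrees are far from equal, so two questions remain.

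The first question is how far this justification extends. It is known that a sampler changes the function being learned \cite{veitch,davison}. This does not tell us whether a network that admits an accurate ranking will still be ranked accurately, or how the answer depends on $U$ and $v$.

The second question is whether any loss is caused by the sampler or by the way its samples are used. A different learner might extract a better ranking from the same minibatches.

We answer both questions with matching upper and lower bounds. For graphs with unrestricted degrees, an optimal error $\eps$ becomes about $(2\eps)^{1/3}$ in the worst case, whereas the best use of the same samples gives about $(\eps/2)^{1/2}$. The upper bounds for unrestricted degrees rest on the symmetry of hyperlink weights.

\subsection{Contribution}

Throughout, weights are binary and symmetric, and negatives are drawn uniformly. We write $\eps$ for an upper bound on the optimal ranking error.

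\begin{enumerate}
\item In Section~\ref{sec:uniform}, we determine the worst-case error of the population target when the fixed entries are chosen uniformly. It has order $\min\{\sqrt\Lambda\,\eps,\eps^{(U-v)/(2U-v)}\}$, where $\Lambda$ bounds the ratio of degrees. The first term is exact for fixed $\Lambda$ and small $\eps$. For $\Lambda=\infty$, the upper and lower constants differ by at most $4.4\%$ as $\eps\to0$. The lower bounds persist under every positive symmetric reweighting of the fixed entries.
\item In Section~\ref{sec:power}, we find the exact exponent for $\Lambda=\infty$ when the fixed entries are chosen in proportion to a power $\alpha\in[0,1]$ of their degree. At $\alpha=1$, which amounts to corrupting a uniformly chosen hyperlink, the error need not tend to zero with $\eps$.
\item In Section~\ref{sec:minimax}, we allow any learner that sees finitely many sampled completions of entries of its choice. Over block models with unrestricted degrees, the minimax error is $(\frac12+o(1))(2\eps)^{1-v/U}$. We also give an explicit score with this exponent, computed from the conditional law of the completions.
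\end{enumerate}

\subsection{Organization}

Section~\ref{sec:error} defines the ranking error. Section~\ref{sec:sampling} describes the sampler and its target, and Section~\ref{sec:related} discusses special cases and related works. Section~\ref{sec:properties} states the bounds, and Section~\ref{sec:conclusion} concludes. Proofs are collected in Appendix~\ref{app}.

\section{Ranking Error}\label{sec:error}

Let $Q$ be a probability measure and $f$ a probability density with respect to $Q$. Later, $Q$ will be the law of a random tuple and $f$ the density of a random hyperlink. The \emph{ranking error} of a real-valued score $g$ is
\[
R_f(g):=\iint f(X)\Big\{\one(g(X)<g(X'))+\tfrac12\one(g(X)=g(X'))\Big\}\dd Q(X)\dd Q(X').
\]
It is the probability that a hyperlink is ranked below a random tuple, with ties counted as one half. Exchanging $X$ and $X'$ shows the standard fact (see, e.g., \cite{clv}) that $f$ is an optimal score:
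\begin{equation}\label{eq:Phi}
R_f(g)\ge R_f(f)=\Phi(f),\qquad
\Phi(h):=\frac12\iint\min\{h(X),h(X')\}\dd Q(X)\dd Q(X').
\end{equation}
We use $\Phi(h)$ for any integrable $h\ge0$. This functional is positively homogeneous and superadditive, because the minimum is.

Suppose that a fraction $\rho<1$ of all tuples are hyperlinks. The usual AUC compares hyperlinks with non-hyperlinks, and it satisfies
\[
R_f(g)=(1-\rho)\{1-\mathrm{AUC}(g)\}+\rho/2 .
\]
Thus $R_f(g)$ is the limit of $1-\mathrm{AUC}(g)$ as the network becomes sparse with $f$ fixed.

\section{Negative Sampling for Hyperlink Regression}\label{sec:sampling}

We describe the data in Section~\ref{sec:setting}, the sampler in Section~\ref{sec:sampler}, and the function that it learns in Section~\ref{sec:target}.

\subsection{Problem Setting}\label{sec:setting}

Fix integers $1\le v<U$. Let $\cV$ be the family of $v$-element subsets of $[U]:=\{1,\dots,U\}$, and put
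\[
M:=|\cV|=\binom Uv,\qquad \kappa:=1-\frac vU,\qquad \gamma:=\frac{\kappa}{1+\kappa}=\frac{U-v}{2U-v}.
\]
We use the binary case of the probabilistic model of \cite{os}.

\begin{itemize}
\item \textbf{Data vectors} $x_1,\dots,x_n$ are i.i.d.\ with law $q$ on a space $\cX$, and $Q:=q^U$. An index $i=(i_1,\dots,i_U)$ ranges over the tuples of distinct nodes, and $X_i:=(x_{i_1},\dots,x_{i_U})$.
\item \textbf{Hyperlink weights} $w_i\in\{0,1\}$ are unchanged by permutations of $i$. Given the data vectors, the weights of different node sets are independent with means $\mu_*(X_i)$, where $\mu_*:\cX^U\to(0,1]$ is symmetric. We put $\rho:=\int\mu_*\dd Q$ and $f:=\mu_*/\rho$.
\item \textbf{The degree function} is $d(z):=\int f(z,y)\dd q^{U-v}(y)$ for $z\in\cX^v$. It is symmetric and has mean one. For $X\in\cX^U$ and $S\in\cV$, we write $X_S$ for the subtuple indexed by $S$, and $d_S(X):=d(X_S)$. The \emph{degree ratio} is $\sup d/\inf d$.
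\end{itemize}

A \emph{model} is a triple $(\cX,q,f)$ in which $f$ is a bounded, positive, symmetric density. Every model arises as above for all sufficiently small $\rho$. It is a \emph{block model} if $\cX$ is finite, in which case every point is assumed to have positive probability.

\subsection{Minibatch Sampling without Coefficients}\label{sec:sampler}

For a tuple $j$ of $v$ distinct nodes, let $D_j$ count the indices $i$ that begin with $j$ and have $w_i=1$. Algorithm~1 of \cite{os} chooses $j$ with a user-specified probability $p_j$. Among the indices beginning with $j$, it draws a list $\mathcal P$ of $m_+$ indices uniformly from those with $w_i=1$, and a list $\mathcal N$ of $m_-$ indices uniformly from all of them. We draw with replacement and leave $\mathcal P$ empty if $D_j=0$.

Let $\mu_\theta$ be a symmetric similarity function and $\varphi$ the generating function of a Bregman divergence. The stochastic gradient is
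\begin{equation}\label{eq:gradient}
s_-\sum_{i\in\mathcal N}\mu_\theta(X_i)\,\varphi''(\mu_\theta(X_i))\,\nabla_\theta\mu_\theta(X_i)
-s_+\sum_{i\in\mathcal P}\varphi''(\mu_\theta(X_i))\,\nabla_\theta\mu_\theta(X_i).
\end{equation}
The theory in \cite{os} takes $s_+=D_j/m_+$ and $s_-=N_n/m_-$, where $N_n:=(n-v)!/(n-U)!$. We study $s_+=s_-=1$.

\subsection{The Target Does Not Depend on the Divergence}\label{sec:target}

For a positive symmetric function $\psi$ on $\cX^v$, define the \emph{population target}
\begin{equation}\label{eq:target}
T[\psi](X):=f(X)\,\frac{\sum_{S\in\cV}\psi(X_S)/d(X_S)}{\sum_{S\in\cV}\psi(X_S)},
\qquad T_\alpha:=T[d^\alpha].
\end{equation}
In particular, $T_0=fM^{-1}\sum_Sd_S^{-1}$. The following proposition explains the name.

\begin{prop}\label{prop:target}
Consider a block model. Let $\varphi''>0$ on $(0,\infty)$, and let $\log\mu_\theta$ have one free parameter for each multiset of $U$ elements of $\cX$. Suppose that $p_j\propto\psi(X_j)$, or that $p_j\propto D_j^\alpha$ with $\alpha\in[0,1]$ and $\psi=d^\alpha$. Take $s_+=s_-=1$. With probability tending to one as $n\to\infty$, the expectation of \eqref{eq:gradient} over the minibatch has a unique zero $\hat\theta_n$. Moreover,
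\[
\mu_{\hat\theta_n}\overset p\to\frac{m_+}{m_-}\,T[\psi].
\]
With the coefficients of \cite{os}, the limit is $\mu_*$ instead.
\end{prop}

The proof is given in Appendix~\ref{app:target}. For a general $\cX$, we take \eqref{eq:target} as the definition of the target. All our lower bounds use block models, where Proposition~\ref{prop:target} applies.

\section{Sampler Family Members and Related Works}\label{sec:related}

The value $\alpha=0$ chooses the fixed entries uniformly, as in \cite[Theorem~2]{os}. The value $\alpha=1$ chooses a hyperlink uniformly, keeps $v$ of its entries, and replaces the others to form negatives. For $\mu_\theta=e^{z_\theta}$ and $\varphi''(\mu)=1/\{\mu(1+\mu)\}$, formula \eqref{eq:gradient} with $s_\pm=1$ is the gradient of the skip-gram loss \cite{mikolov} for a symmetric score $z_\theta$ and uniform negatives. Table~\ref{table} summarizes our results for these samplers.

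\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\hline
 & \multicolumn{3}{c}{$(U,v)$}\\
Method & $(2,1)$ & $(3,1)$ & $(3,2)$\\
\hline
Coefficients of \cite{os} retained & $1$ & $1$ & $1$\\
Best learner from sampled completions & $1/2$ & $2/3$ & $1/3$\\
$s_\pm=1$, $\alpha=0$ & $1/3$ & $2/5$ & $1/4$\\
$s_\pm=1$, $\alpha=1/2$ & $1/3$ & $1/3$ & $1/5$\\
$s_\pm=1$, $\alpha=1$ & $0$ & $0$ & $0$\\
\hline
\end{tabular}
\caption{Exponent of $\eps$ in the worst-case ranking error, with unrestricted degrees.}\label{table}
\end{table}

\textbf{Targets of negative sampling.} Density-ratio formulas of the type \eqref{eq:target} are well known for pairs \cite{levy,qiu,yang}, and their connection with Bregman divergences appears in \cite{gutmann}. Proposition~\ref{prop:target} is a routine adaptation. Veitch et al.\ \cite{veitch} treat the sampler as part of the statistical model.

The closest work is by Davison and Austern \cite{davison}. They derive the limits of subsampled embeddings of exchangeable graphs, note failures of Fisher consistency, and study link prediction with the limiting score. Yu and Ha \cite{yu} show that the optimal ranking also depends on the sampler used for evaluation. We are not aware of earlier sharp bounds on the error of these targets in terms of the optimal error, even for $U=2$.

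\textbf{Other related works.} Our upper bounds use Finner's inequality \cite{finner}, which was applied to networked examples in \cite{wang}. Whether conditional laws determine a joint law is a classical question \cite{arnold}, and the access model of Section~\ref{sec:minimax} is a restricted form of subcube conditioning \cite{subcube}. Proposition~\ref{prop:ranks} uses the known rule for merging $p$-values by their geometric mean; see \cite{vovk}.

\section{Ranking Properties}\label{sec:properties}

For $0<\eps\le1/2$ and $1\le\Lambda\le\infty$, define
\[
\Delta_\alpha(\eps,\Lambda):=\sup\big\{R_f(T_\alpha):\ \Phi(f)\le\eps,\ \sup d/\inf d\le\Lambda\big\},
\]
where the supremum is over all models.

\subsection{Uniformly Chosen Entries Lose a Square Root of the Degree Ratio, up to a Cap}\label{sec:uniform}

\begin{theo}\label{theo:uniform}
For all $1\le v<U$, $0<\eps\le1/2$ and $1\le\Lambda\le\infty$,
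\begin{equation}\label{eq:main}
\min\big\{\sqrt\Lambda\,\eps,\ 2^{-2U-1}\eps^\gamma\big\}
\ \le\ \Delta_0(\eps,\Lambda)\ \le\
\min\big\{\sqrt\Lambda\,\eps,\ 1.044\,(2\eps)^\gamma\big\}.
\end{equation}
Moreover,
\begin{equation}\label{eq:constant}
\Delta_0(\eps,\infty)\ge\big\{1-(2\eps)^{1/(2U-v)}\big\}^U(2\eps)^\gamma .
\end{equation}
Both lower bounds remain true if the supremum is restricted to block models and $R_f(T_0)$ is replaced by $\inf_\psi R_f(T[\psi])$.
\end{theo}

The proof is given in Appendix~\ref{app:uniform}. The case $\Lambda=1$ is the observation of \cite{os} that equal degrees cause no loss. For any finite $\Lambda$, the two sides of \eqref{eq:main} coincide once $\eps$ is small. The loss stops growing, up to constants, when $\Lambda$ reaches $\eps^{-2U/(2U-v)}$. Since $\gamma$ decreases with $v$, fixing more entries worsens the exponent.

\begin{ex}[An active minority]
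Let $(U,v)=(2,1)$. Suppose that a tenth of the nodes are active and carry almost all links. Nine tenths of these links lie in a very small set of pairs, and the rest are spread evenly over all active pairs. Among inactive nodes, links are rare and evenly spread.

Degree normalization puts the evenly spread active links just below every inactive pair. In the limit of the construction in Appendix~\ref{app:uniform}, the optimal error is $0.0005$, whereas every target $T[\psi]$ has error at least $0.1\times0.9^2=0.081$.
\end{ex}

\subsection{Choosing Entries by Degree Has a Phase Transition}\label{sec:power}

For $0\le\alpha\le1$, put
\[
\kappa_\alpha:=\min\Big\{1-\frac vU,\ (1-\alpha)\frac{\min\{v,U-v\}}{v}\Big\},
\qquad \gamma_\alpha:=\frac{\kappa_\alpha}{1+\kappa_\alpha}.
\]

\begin{theo}\label{theo:power}
There is a constant $c_U>0$, depending only on $U$, such that for all $1\le v<U$, $0\le\alpha\le1$ and $0<\eps\le1/2$,
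\[
c_U\,\eps^{\gamma_\alpha}\le\Delta_\alpha(\eps,\infty)\le2M\eps^{\gamma_\alpha}.
\]
The lower bound holds for block models.
\end{theo}

The proof is given in Appendix~\ref{app:power}. The exponent equals $\gamma$ exactly when $\alpha\le\min\{v,U-v\}/U$. At $\alpha=1$ it is zero: there are models with arbitrarily small optimal error whose target has error bounded away from zero.

For a fixed block model, the estimates behind Theorems~\ref{theo:uniform} and~\ref{theo:power} also hold for $R_f(\mu_{\hat\theta_n})$, up to $o_p(1)$. The upper estimates are stable when the score is multiplied by a function that tends uniformly to one. The lower estimates use only strict inequalities between values of the target, and pairs within sets on which $f$ is constant.

\subsection{Sampled Completions Allow the Exponent $1-v/U$ and No Better}\label{sec:minimax}

We now remove all restrictions on how the samples are used. A \emph{completion learner} knows a finite space $(\cX,q)$ and has a finite query budget, which may depend on $(\cX,q)$ but not on $f$. It chooses queries $z\in\cX^v$ adaptively. Each query is answered by an independent draw from the density $f(z,\cdot)/d(z)$ with respect to $q^{U-v}$. The learner may randomize, and it finally outputs a score $\hat g$ on $\cX^U$.

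This is the information carried by the data vectors of the minibatches in the limit $n\to\infty$. The learner can simulate uniformly chosen entries and uniform negatives from $q$. It is not given the counts $D_j$ or the identities of the nodes.

\begin{theo}\label{theo:minimax}
Let $1\le v<U$ and $\delta>0$.
\begin{enumerate}
\item[(a)] On every finite space $(\cX,q)$, some completion learner satisfies
\[
\E R_f(\hat g)\le\tfrac12\{2\Phi(f)\}^{\kappa}+\delta
\]
for all models $f$ on that space.
\item[(b)] For every sufficiently small $\eps$, there is a finite space $(\cX,q)$ with the following property. For every completion learner, some model $f$ on this space has $\Phi(f)\le\eps$ and
\[
\E R_f(\hat g)\ge(\tfrac12-\delta)(2\eps)^\kappa .
\]
\end{enumerate}
\end{theo}

The proof is given in Appendix~\ref{app:minimax}. The model in (b), including its degree ratio, may depend on the query budget. Since $\gamma<\kappa<1$, the worst-case loss has two separate causes. Discarding the degrees lowers the exponent from $1$ to $\kappa$. Using the remaining information through the target $T_0$ lowers it further to $\gamma$.

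The learner in (a) is not efficient. However, its exponent is attained by a simple formula that uses only the order of the completions of each $z$.

\begin{prop}\label{prop:ranks}
In any model, let
\[
u_S(X):=q^{U-v}\{y:f(X_S,y)\ge f(X)\},\qquad \bar u:=\prod_{S\in\cV}u_S^{1/M}.
\]
Then $R_f(-\bar u)\le e\,\{2\Phi(f)\}^\kappa$.
\end{prop}

The proof is given in Appendix~\ref{app:ranks}. Thus averaging the logarithms of conditional ranks gives a better worst-case exponent than averaging conditional densities, which is what $T_0$ does.

\section{Conclusion and future works}\label{sec:conclusion}

We determined the worst-case ranking cost of dropping the degree coefficients from the BHLR sampler, for symmetric binary weights at the population level. With uniformly chosen entries, the error grows by at most the square root of the degree ratio and never exceeds order $\eps^{(U-v)/(2U-v)}$. Both bounds are sharp. With unrestricted degrees, no completion learner has an exponent better than $1-v/U$.

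Our analysis assumes a similarity function that can express the target. It does not cover a restricted embedding dimension or a bounded link function, both of which are used in the experiments of \cite{os}. It also does not cover nonuniform negatives. Extending the bounds in these directions is a natural next step. Two further problems are the exact constant in Theorem~\ref{theo:uniform} for $\Lambda=\infty$, and the number of queries needed in Theorem~\ref{theo:minimax}(a).

\appendix
\section{Proofs}\label{app}

Appendix~\ref{app:prelim} gives two bounds for general scores. The remaining subsections prove the results in the order in which they were stated. Integrals and norms are taken with respect to $Q$ unless another measure is shown.

\subsection{Preliminary for proofs}\label{app:prelim}

We use two published results.

\begin{itemize}
\item \textbf{Finner's inequality} \cite{finner}. Let $\omega_S\ge0$ satisfy $\sum_{S\ni u}\omega_S\le1$ for each $u\in[U]$. For integrable $h_S\ge0$ on $\cX^v$,
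\begin{equation}\label{eq:finner}
\int\prod_{S\in\cV}h_S(X_S)^{\omega_S}\dd Q\le\prod_{S\in\cV}\Big(\int h_S\dd q^v\Big)^{\omega_S}.
\end{equation}
Each $u$ lies in $Mv/U$ members of $\cV$. Taking $h_S=h$ and $\omega_S=U/(vM)$ therefore gives
\begin{equation}\label{eq:geometric}
\Big\|\prod_{S\in\cV}h(X_S)^{1/M}\Big\|_{U/v}\le\int h\dd q^v .
\end{equation}
\item \textbf{R\"odl's packing theorem} \cite{rodl}. Fix $\ell>v$. As $N\to\infty$, there are $(1-o(1))\binom Nv/\binom\ell v$ subsets of $[N]$ of size $\ell$, any two of which share fewer than $v$ elements.
\end{itemize}

Let $X\sim Q$, and let $\xi$ be uniform on $[0,1]$ and independent of $X$. The randomized rank of a score $g$ is
\[
r_g=r_g(X,\xi):=Q\{g>g(X)\}+\xi\,Q\{g=g(X)\}.
\]
It is uniform on $[0,1]$, and $R_f(g)=\E[f(X)r_g]$. For every $s$, the events $\{g(X)>s\}$ and $\{r_g<Q(g>s)\}$ agree up to a null set.

\begin{lem}\label{lem:ratio}
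If $g>0$ and $1\le f/g\le\Lambda<\infty$, then $R_f(g)\le\sqrt\Lambda\,\Phi(f)$.
\end{lem}

\begin{proof}
For $s>0$ and $t\in(0,1)$, put
\[
h_{s,t}:=\one(g>s)\,\big\{1+(\Lambda-1)\one\big(f/g>1+(\Lambda-1)t\big)\big\}.
\]
Then $f=\int_0^\infty\!\int_0^1h_{s,t}\dd t\dd s$.

Fix $h=h_{s,t}$. Its support $\{g>s\}$ splits into a set of measure $a_1$ where $h=\Lambda$ and a set of measure $a_0$ where $h=1$. This support occupies the ranks in $[0,a_0+a_1]$. The expectation $\E[hr_g]$ is largest when the value $\Lambda$ occupies the ranks in $[a_0,a_0+a_1]$. Hence
\[
2\E[hr_g]\le\Lambda a_1^2+2\Lambda a_0a_1+a_0^2,
\qquad
2\Phi(h)=\Lambda a_1^2+2a_0a_1+a_0^2 .
\]
The identity
\begin{equation}\label{eq:square}
\sqrt\Lambda\,(\Lambda a_1^2+2a_0a_1+a_0^2)-(\Lambda a_1^2+2\Lambda a_0a_1+a_0^2)
=(\sqrt\Lambda-1)(\sqrt\Lambda\,a_1-a_0)^2
\end{equation}
gives $\E[hr_g]\le\sqrt\Lambda\,\Phi(h)$. Now integrate over $(s,t)$. An integral of minima is at most the minimum of the integrals, so $\iint\Phi(h_{s,t})\dd t\dd s\le\Phi(f)$.
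\end{proof}

\begin{lem}\label{lem:moment}
Let $0<k<1$. If $g>0$, $\int g\le1$ and $\|f/g\|_{1/(1-k)}\le B$, then
\[
R_f(g)\le\{(1+k)B\}^{1/(1+k)}\,\Phi(f)^{k/(1+k)} .
\]
\end{lem}

\begin{proof}
Markov's inequality gives $Q\{g\ge t\}\le\min\{1,1/t\}$. Hence $R_f(g)\le\int\min\{f,f/g\}$. For every $s>0$,
\[
\min\{f,f/g\}\le(1-r_f/s)_+\,\frac fg+\frac{r_f}{s}\,f .
\]
Put $\sigma:=sk/(1+k)$. Since $r_f$ is uniform, $\E(1-r_f/s)_+^{1/k}\le\sigma$. H\"older's inequality and $\E[fr_f]=\Phi(f)$ give
\[
R_f(g)\le B\sigma^k+\frac{k\,\Phi(f)}{(1+k)\sigma}.
\]
Choose $s$ so that $\sigma^{1+k}=\Phi(f)/\{(1+k)B\}$.
\end{proof}

Our first two constructions share a device. Give each node a \emph{type} and an independent \emph{label}, uniform in $\mathbb Z/N\mathbb Z$ with $N\ge2$, and put
\[
\chi(X):=N\cdot\one(\text{the labels of the entries of $X$ sum to }0).
\]
The event $\{\chi>0\}$ has probability $1/N$ and is independent of the types. Since $v<U$, the mean of $\chi$ is one given all types and any $v$ labels. Pairs $(X,X')$ with a member in $\{\chi>0\}$ contribute at most $1/N$ to $\Phi(f)$: bound the minimum in \eqref{eq:Phi} by the value of $f$ at the other member. Thus $\chi$ lets us prescribe degrees while barely changing the optimal error.

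We will specify models by unnormalized functions $F=Zf$. The factor $Z$ cancels in \eqref{eq:target} when $f$ and $d$ are replaced by $F$ and $Zd$.

\subsection{Proof of Proposition~\ref{prop:target}}\label{app:target}

Let $C\subset\cX^U$ consist of the permutations of one tuple, and let $\mu$ be the value of $\mu_\theta$ on $C$. Write $j(i)$ for the first $v$ entries of $i$. When all $D_j$ are positive, the coordinate of the expected gradient belonging to $C$ is
\[
\mu\,\varphi''(\mu)\sum_{i:X_i\in C}p_{j(i)}\Big\{\frac{m_-\mu}{N_n}-\frac{m_+w_i}{D_{j(i)}}\Big\}.
\]
If $C$ contains an observed hyperlink, this vanishes at exactly one positive value,
\begin{equation}\label{eq:zero}
\mu=\frac{m_+}{m_-}\cdot
\frac{\sum_{i:X_i\in C}p_{j(i)}\,w_i\,N_n/D_{j(i)}}{\sum_{i:X_i\in C}p_{j(i)}} .
\end{equation}

The empirical law of the data vectors converges to $q$. Given the data vectors, $D_j/N_n$ is an average of $\binom{n-v}{U-v}$ independent Bernoulli variables. Hoeffding's inequality and a union bound over at most $n^v$ choices of $j$ give
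\[
\max_j|D_j/N_n-\rho\,d(X_j)|\overset p\to0 .
\]
Likewise, for each $X\in\cX^U$,
\[
n^{-U}\#\{i:X_i=X\}\overset p\to Q(X),\qquad
n^{-U}\sum_{i:X_i=X}w_i\overset p\to Q(X)\rho f(X).
\]
The limits $\rho\,d(X_j)$, $Q(X)$ and $Q(X)\rho f(X)$ are positive, so \eqref{eq:zero} applies to every $C$ with probability tending to one. Its right side converges to
\[
\frac{m_+}{m_-}\cdot
\frac{\sum_{X\in C}Q(X)f(X)\,\psi(X_{[v]})/d(X_{[v]})}{\sum_{X\in C}Q(X)\,\psi(X_{[v]})}.
\]
Both $Q$ and $f$ are constant on $C$. The first $v$ entries of a uniformly permuted tuple come from a uniform $S\in\cV$, so this limit is $(m_+/m_-)T[\psi]$.

With the coefficients of \cite{os}, the factors $m_+/m_-$ and $N_n/D_{j(i)}$ disappear from \eqref{eq:zero}. The limit is then $\rho f=\mu_*$. \qed

\subsection{Proof of Theorem~\ref{theo:uniform}}\label{app:uniform}

\paragraph{Upper bounds.}
The ratio $f/T_0$ is the harmonic mean of the $d_S$, so it lies between $\inf d$ and $\sup d$. For finite $\Lambda$, Lemma~\ref{lem:ratio} applied to $(\inf d)T_0$ gives $R_f(T_0)\le\sqrt\Lambda\,\eps$.

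For each $S$ we have $\int f/d_S=1$, and hence $\int T_0=1$. The harmonic mean is at most the geometric mean, so \eqref{eq:geometric} gives $\|f/T_0\|_{U/v}\le1$. Lemma~\ref{lem:moment} with $k=\kappa$ and $B=1$ yields
\[
R_f(T_0)\le(1+\kappa)^{1/(1+\kappa)}\eps^\gamma
=\tfrac12\{2(1+\kappa)\}^{1/(1+\kappa)}(2\eps)^\gamma
\le\tfrac12e^{2/e}(2\eps)^\gamma .
\]
Here we used $\max_{y>0}(2y)^{1/y}=e^{2/e}$. Finally, $e^{2/e}/2<1.044$.

\paragraph{A family of block models.}
Fix $1\le\lambda<\infty$, $0<b<1$, $0<t\le1$ and $0<\delta<1$. A node is \emph{active} with probability $b$ and \emph{inactive} otherwise. Let $A_1$ be the set of tuples whose entries are all active, and $A_0$ the set of those whose entries are all inactive. Their measures are $a_1:=b^U$ and $a_0:=(1-b)^U$.

Put $H:=1+(\lambda-1)b^{v-U}\ge\lambda$, and define
\[
F:=(h-h_0)\chi+h_0,\qquad
(h,h_0):=
\begin{cases}
(H,\ (1-\delta)\lambda t)&\text{on }A_1,\\
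(1,\ t)&\text{on }A_0,\\
(1,\ \delta)&\text{elsewhere.}
\end{cases}
\]
Since $0<h_0\le h$, the function $F$ is positive, and it is symmetric. Its marginal on $v$ entries equals that of $h$. This marginal is $Hb^{U-v}+1-b^{U-v}=\lambda$ if the $v$ entries are all active, and it is $1$ otherwise. Thus $Z:=\int F=1+(\lambda-1)b^v\ge1$, and $f:=F/Z$ has degree ratio $\lambda$.

Define
\[
E:=\frac t{2Z}(\lambda a_1^2+2a_0a_1+a_0^2),\qquad
E':=\frac t{2Z}(\lambda a_1^2+2\lambda a_0a_1+a_0^2).
\]
On $\{\chi=0\}$ we have $F=h_0$. Formula \eqref{eq:Phi} therefore gives
\[
\Phi(f)\le E+\delta+1/N .
\]

For every $\psi$, the target $T[\psi]$ equals $(1-\delta)t$ on $A_1\cap\{\chi=0\}$ and $t$ on $A_0\cap\{\chi=0\}$. So the first set is ranked strictly below the second. Counting these comparisons, together with those inside each of the two sets, gives
\[
R_f(T[\psi])\ge(1-\delta)(1-1/N)^2E' .
\]
Consequently, if $\lambda\le\Lambda$ and $E\le\eps$, the supremum in the theorem is at least $E'$. To see this, decrease $t$ slightly, let $\delta\to0$ and $N\to\infty$, and then restore $t$ in the limit.

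\paragraph{Choice of parameters.}
Put $c:=2^{-2U-1}$ and suppose first that $\eps\le c$. Choose
\[
\lambda:=\min\{\Lambda,\ (c/\eps)^{2U/(2U-v)}\},\qquad b:=\frac1{1+\lambda^{1/(2U)}} .
\]
Then $a_0=\sqrt\lambda\,a_1$, so \eqref{eq:square} gives $E'=\sqrt\lambda\,E$. Also $a_0\ge2^{-U}$ and $Z\le2\lambda^{1-v/(2U)}$. At $t=1$ we therefore have
\[
E\ge a_0^2/Z\ge c\,\lambda^{-(2U-v)/(2U)}\ge\eps .
\]
Hence some $t\le1$ gives $E=\eps$. For this $t$,
\[
E'=\sqrt\lambda\,\eps=\min\{\sqrt\Lambda\,\eps,\ c^{U/(2U-v)}\eps^\gamma\}
\ge\min\{\sqrt\Lambda\,\eps,\ c\,\eps^\gamma\}.
\]
If $\eps>c$, the construction for $\eps=c$ gives the lower bound $c\ge c\,\eps^\gamma$. This proves \eqref{eq:main}.

For \eqref{eq:constant}, take $t=1$, fix $b<(2\eps)^{1/(2U-v)}$, and let $\lambda\to\infty$. Then
\[
E\to\tfrac12b^{2U-v}<\eps,\qquad
E'\to\tfrac12b^{2U-v}+b^{U-v}(1-b)^U .
\]
Now let $b$ increase to $(2\eps)^{1/(2U-v)}$. \qed

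\subsection{Proof of Theorem~\ref{theo:power}}\label{app:power}

Write $k:=\kappa_\alpha$. Let $r:=\max\{2v-U,0\}$, the smallest possible size of the intersection of two members of $\cV$. Then $k=\min\{\kappa,(1-\alpha)(1-r/v)\}$.

\paragraph{Upper bound.}
The case $\alpha=1$ is trivial, so assume $\alpha<1$. Then $0<k<1$. The sequences $(d_S^\alpha)_S$ and $(1/d_S)_S$ are oppositely ordered, so Chebyshev's sum inequality gives $T_\alpha\le T_0$. Hence $\int T_\alpha\le1$. Furthermore,
\begin{equation}\label{eq:lehmer}
\frac f{T_\alpha}=\frac{\sum_Sd_S^\alpha}{\sum_Sd_S^{\alpha-1}}
\le\sum_{S\in\cV}d_S^\alpha\Big(\min_{S'\in\cV}d_{S'}\Big)^{1-\alpha}.
\end{equation}

Fix $S$, and define $\alpha'\in[\alpha,1]$ by $(1-\alpha')(1-r/v)=k$. Let $\pi$ be the probability distribution on $\cV$ that gives mass $\alpha'$ to $S$ and spreads the remaining mass evenly over the sets $S'$ with $|S'\cap S|=r$.

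A set drawn from $\pi$ contains a given $u\in S$ with probability
\[
\alpha'+(1-\alpha')r/v=1-k\ge v/U .
\]
The inclusion probabilities of all $U$ coordinates sum to $v$, and those of the coordinates outside $S$ are equal. The latter are therefore at most $v/U\le1-k$. So \eqref{eq:finner} applies with $\omega_{S'}=\pi(S')/(1-k)$. Since $\pi(S)\ge\alpha$, we obtain
\[
\Big\|d_S^\alpha\big(\min_{S'}d_{S'}\big)^{1-\alpha}\Big\|_{1/(1-k)}
\le\Big\|\prod_{S'}d_{S'}^{\pi(S')}\Big\|_{1/(1-k)}\le1 .
\]
By \eqref{eq:lehmer}, Lemma~\ref{lem:moment} applies with $B=M$. It gives $R_f(T_\alpha)\le2M\eps^{\gamma_\alpha}$.

\paragraph{Lower bound.}
If $k=\kappa$, the claim follows from Theorem~\ref{theo:uniform}. Otherwise $k=(1-\alpha)(1-r/v)$, which means that
\begin{equation}\label{eq:exponent}
\alpha v+(1-\alpha)r=v(1-k).
\end{equation}
Define $b$ by $b^{v(1+k)}=\eps/(16^UM)$. Then $b\le1/4$, because $v(1+k)\le2U$.

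Nodes are \emph{hubs}, \emph{ordinary} or \emph{inactive}, with probabilities $b$, $\frac12-b$ and $\frac12$. Let $h$ take the values $1/b$, $1$ and $0$ on these types, so that $1\le\int h\dd q\le3/2$. Let $A$ be the set of tuples with $v$ hubs and $U-v$ ordinary entries. It satisfies $4^{-U}Mb^v\le Q(A)\le Mb^v$. For $0<\tau\le1/(4M)$, put
\[
F(X):=\chi(X)\prod_{u=1}^Uh(x_u)+\frac{b^{-v(1-k)}}{4M}\,\one_A(X)+\tau .
\]
Then $1\le Z:=\int F\le(3/2)^U+1/2\le2^U$. For $f:=F/Z$, formula \eqref{eq:Phi} gives
\[
\Phi(f)\le\frac1N+\tau+\frac12\cdot\frac{b^{-v(1-k)}}{4M}\,Q(A)^2
\le\frac1N+\tau+\frac M8\,b^{v(1+k)} .
\]
This is at most $\eps$ when $N$ is large and $\tau$ is small.

Write $F_S:=Zd_S$. If $X\in A$ and $X_S$ contains $j$ hubs, the first term of $F$ gives $F_S(X)\ge b^{-j}$. Every $S$ has $j\ge r$, and one $S$ has $j=v$. On $A\cap\{\chi=0\}$, equation \eqref{eq:exponent} therefore gives
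\[
T_\alpha=F\,\frac{\sum_SF_S^{\alpha-1}}{\sum_SF_S^\alpha}
\le\Big(\frac{b^{-v(1-k)}}{4M}+\tau\Big)Mb^{v(1-k)}\le\frac12 .
\]
If all entries of $X$ are inactive, then $F=F_S=\tau$ for every $S$, and so $T_\alpha=1$. These tuples have measure $2^{-U}$. Hence
\[
R_f(T_\alpha)\ge2^{-U}\,\frac{b^{-v(1-k)}}{4MZ}\,Q(A)\Big(1-\frac1N\Big)
\ge2^{-4U-3}b^{vk}
=2^{-4U-3}\Big(\frac\eps{16^UM}\Big)^{\gamma_\alpha}.
\]
Since $M\le2^U$ and $\gamma_\alpha\le1$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{theo:minimax}}\label{app:minimax}

\paragraph{Part (a), with known conditional laws.}
A \emph{kernel} $K$ assigns to each $z\in\cX^v$ a density $K(z,\cdot)$ with respect to $q^{U-v}$. Let $\cF(K)$ be the set of symmetric densities $f\ge0$ such that $f(z,y)=d(z)K(z,y)$, where $d$ is the degree function of $f$. Zeros are allowed here. We first construct a random score $g_K$ with
\begin{equation}\label{eq:known}
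\E R_f(g_K)\le\tfrac12\{2\Phi(f)\}^\kappa\qquad\text{for all }f\in\cF(K).
\end{equation}
If $\cF(K)$ is empty, any score will do. Otherwise, since $\cF(K)$ is convex, it has an element $f^0$ whose support contains the supports of all the others.

Call two tuples in this support adjacent if they have permutations with the same first $v$ entries. Let $A_1,\dots,A_J$ be the connected components, and let $f_c$ be the normalized restriction of $f^0$ to $A_c$. For $f\in\cF(K)$ and $(z,y)$ in the support,
\[
f(z,y)/f^0(z,y)=d(z)/d^0(z),
\]
where $d^0$ is the degree function of $f^0$. Thus $f/f^0$ is constant on each component. It follows that $f=\sum_c\pi_cf_c$ for some probability vector $\pi$.

Let $s_c$ be the $q^v$-measure of the projection of $A_c$ onto the first $v$ entries. These projections are disjoint, so $\sum_cs_c\le1$. Each $A_c$ is symmetric, so \eqref{eq:geometric} applied to the indicator of its projection gives $Q(A_c)\le s_c^{U/v}$. Also $2\Phi(f_c)\le Q(A_c)$ by \eqref{eq:Phi}. Therefore
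\begin{equation}\label{eq:shadow}
s_c\ge\{2\Phi(f_c)\}^{v/U}.
\end{equation}

We now interleave the optimal rankings of the components, moving through $A_c$ at speed $s_c$. For $X\in A_c$, put
\[
t(X):=r_{f_c}(X,\xi)/s_c,\qquad g_K(X):=1/\{1+t(X)\},
\]
and put $g_K:=0$ outside the support. We draw one independent uniform $\xi$ for each component $c$ and each level set of $f_c$ in it.

Two tuples in the same level set are tied and contribute $1/2$ to the error. They would also contribute $1/2$ with independent values of $\xi$. We may therefore compute the expected error as if the two compared tuples always had independent values of $\xi$.

For $X'\sim Q$ and $u\ge0$, uniformity of the randomized rank gives
\[
\Pr\{X'\in A_c,\ t(X')\le u\}\le us_c .
\]
The sum over $c$ is at most $u$. Using this bound and then \eqref{eq:shadow}, we obtain
\[
\E R_f(g_K)\le\sum_c\pi_c\frac{\Phi(f_c)}{s_c}
\le\frac12\sum_c\pi_c\{2\Phi(f_c)\}^\kappa
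\le\frac12\{2\Phi(f)\}^\kappa .
\]
The last step uses Jensen's inequality and $\sum_c\pi_c\Phi(f_c)\le\Phi(f)$. This proves \eqref{eq:known}.

\paragraph{Part (a), with finitely many queries.}
The kernels form a compact set, and so do the pairs $(K,f)$ with $f\in\cF(K)$. Both sides of \eqref{eq:known} are continuous in $f$. Each $K$ therefore has an open neighbourhood $O_K$ such that
\[
\E R_f(g_K)\le\tfrac12\{2\Phi(f)\}^\kappa+\delta/2
\qquad\text{for all }K'\in O_K\text{ and }f\in\cF(K').
\]
Otherwise, a convergent sequence of violations would contradict \eqref{eq:known}. By the Lebesgue number lemma, there is $\zeta>0$ such that every ball of radius $\zeta$ in the set of kernels lies in some $O_K$.

The learner queries each $z$ equally often and forms the empirical kernel $\hat K$. Since $\cX$ is finite, a budget independent of $f$ ensures that the true kernel lies in the ball of radius $\zeta$ about $\hat K$ with probability at least $1-\delta/2$. The learner chooses $O_K$ containing this ball and outputs $g_K$. As $R_f\le1$, part (a) follows.

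\paragraph{Part (b).}
Fix $\ell\ge U$, and write $(\ell)_j:=\ell(\ell-1)\cdots(\ell-j+1)$. Let $N$ be the least positive integer with
\[
a:=(\ell)_U/N^U<2\eps .
\]
As $\eps\to0$, we have $N\to\infty$ and $a/(2\eps)\to1$. Let $q$ be uniform on $\cX:=[N]$. R\"odl's theorem provides $J=(1-o(1))N^v/(\ell)_v$ subsets $B_1,\dots,B_J$ of size $\ell$, any two sharing fewer than $v$ elements. Let $A_c$ consist of the tuples of $U$ distinct elements of $B_c$. These sets are disjoint, and each has measure $a$.

For $c\in[J]$ and $\tau>0$, let $f_{c,\tau}$ be the density proportional to $1$ on $A_c$, to $\tau$ on the other sets $A_{c'}$, and to $\tau^2$ elsewhere. As $\tau\to0$, it converges to $\one_{A_c}/a$, and $\Phi(f_{c,\tau})\to a/2<\eps$.

A query $z$ has completions in at most one of the sets $A_{c'}$. If it has such completions, the law of the answer converges as $\tau\to0$ to the uniform law on them. If it has none, the answer is uniform on $\cX^{U-v}$. Neither law depends on $c$. Since the budget is finite, the law of the learner's output converges in total variation to that of a random score $g$ which does not depend on $c$.

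The error $R_f(g)$ is linear in $f$, and $|R_f(g)-R_{f'}(g)|\le\|f-f'\|_1$. Let $\bar f$ be the uniform density on $\bigcup_cA_c$. By \eqref{eq:Phi},
\[
\lim_{\tau\to0}\frac1J\sum_{c=1}^J\E R_{f_{c,\tau}}(\hat g)
=\E R_{\bar f}(g)\ge\Phi(\bar f)=\frac{Ja}2 .
\]
Since $N^v=(\ell)_U^{v/U}a^{-v/U}$, we have
\[
\frac{Ja}2=(1-o(1))\,\frac{(\ell)_U^{v/U}}{2\,(\ell)_v}\,(2\eps)^\kappa\qquad(\eps\to0).
\]
The ratio $(\ell)_U^{v/U}/(\ell)_v$ tends to one as $\ell\to\infty$. Choose $\ell$ large and then $\eps$ small, so that $Ja/2>(\frac12-\delta)(2\eps)^\kappa$. These choices do not depend on the learner. For any learner, a sufficiently small $\tau$ and a suitable $c$ then give the required model. \qed

\subsection{Proof of Proposition~\ref{prop:ranks}}\label{app:ranks}

Conditioning on $X_S$ shows that $Q\{u_S\le t\}\le t$ for all $t\ge0$. Let $t>0$, and suppose that $p:=Q\{\bar u\le t\}$ is positive. Then
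\[
p\log\frac1t\le\frac1M\sum_{S\in\cV}\int_{\{\bar u\le t\}}\log\frac1{u_S}\dd Q
\le\int_0^p\log\frac1s\dd s=p\log\frac ep .
\]
Thus $p\le et$, which is the merging rule of \cite{vovk}. It follows that $R_f(-\bar u)\le e\int f\bar u$.

For $s>0$, put $A_s:=\{f>s\}$, $a_s:=Q(A_s)$ and $h_s(z):=q^{U-v}\{y:(z,y)\in A_s\}$. Then $\int h_s\dd q^v=a_s$, and $u_S(X)\le h_s(X_S)$ for $X\in A_s$. H\"older's inequality and \eqref{eq:geometric} give
\[
\int_{A_s}\bar u\dd Q\le a_s^\kappa\,\Big\|\prod_{S\in\cV}h_s(X_S)^{1/M}\Big\|_{U/v}\le a_s^{1+\kappa}.
\]
We have $\int_0^\infty a_s\dd s=1$ and $\int_0^\infty a_s^2\dd s=2\Phi(f)$. Jensen's inequality for the probability measure $a_s\dd s$ now yields
\[
\int f\bar u\dd Q=\int_0^\infty\!\!\int_{A_s}\bar u\dd Q\dd s
\le\int_0^\infty a_s^{1+\kappa}\dd s\le\{2\Phi(f)\}^\kappa ,
\]
which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{arnold} B.~C. Arnold and S.~J. Press. Compatible conditional distributions. \emph{Journal of the American Statistical Association}, 84, 1989.

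\bibitem{subcube} R.~Bhattacharyya and S.~Chakraborty. Property testing of joint distributions using conditional samples. \emph{ACM Transactions on Computation Theory}, 10, 2018.

\bibitem{clv} S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis. Ranking and empirical minimization of $U$-statistics. \emph{Annals of Statistics}, 36, 2008.

\bibitem{davison} A.~Davison and M.~Austern. Asymptotics of network embeddings learned via subsampling. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20, 1992.

\bibitem{gutmann} M.~Gutmann and J.~Hirayama. Bregman divergence as general framework to estimate unnormalized statistical models. In \emph{UAI}, 2011.

\bibitem{levy} O.~Levy and Y.~Goldberg. Neural word embedding as implicit matrix factorization. In \emph{NIPS}, 2014.

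\bibitem{mikolov} T.~Mikolov, I.~Sutskever, K.~Chen, G.~Corrado, and J.~Dean. Distributed representations of words and phrases and their compositionality. In \emph{NIPS}, 2013.

\bibitem{os} A.~Okuno and H.~Shimodaira. Hyperlink regression via Bregman divergence. arXiv:1908.02573, 2019.

\bibitem{qiu} J.~Qiu, Y.~Dong, H.~Ma, J.~Li, K.~Wang, and J.~Tang. Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec. In \emph{WSDM}, 2018.

\bibitem{rodl} V.~R\"odl. On a packing and covering problem. \emph{European Journal of Combinatorics}, 6, 1985.

\bibitem{veitch} V.~Veitch, M.~Austern, W.~Zhou, D.~M. Blei, and P.~Orbanz. Empirical risk minimization and stochastic gradient descent for relational data. In \emph{AISTATS}, 2019.

\bibitem{vovk} V.~Vovk and R.~Wang. Combining $p$-values via averaging. \emph{Biometrika}, 107, 2020.

\bibitem{wang} Y.~Wang, Z.-C. Guo, and J.~Ramon. Learning from networked examples. In \emph{ALT}, 2017. arXiv:1405.2600.

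\bibitem{yang} Z.~Yang, M.~Ding, C.~Zhou, H.~Yang, J.~Zhou, and J.~Tang. Understanding negative sampling in graph representation learning. In \emph{KDD}, 2020.

\bibitem{yu} M.~Yu and Y.~Ha. Back to all-entity ranking: Sampler-dependent evaluation in continuous-time dynamic graphs. arXiv:2607.27861, 2026.

\end{thebibliography}

\end{document}
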